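# What Does an Unreliable Solver Cost? Optimal Reductions to Robust Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many differentially private learning algorithms call a solver for a hard optimization problem, and their privacy proofs assume that the solver succeeds. Neel, Roth and Wu (2019) gave a generic reduction that removes this assumption for solvers that report their failures. The reduction roughly squares the sample size and multiplies the running time by about $1/\delta$, and they asked whether these costs are necessary. We answer both parts of the question. The squaring is unnecessary: every $(1,\delta)$-private algorithm on $m$ samples can be made $(\varepsilon,\delta)$-private under arbitrary reported failures, using $n=O(m/\varepsilon)$ samples and $O(1+\varepsilon/\delta)$ runs in expectation. The remaining costs are unavoidable. Once $m$ exceeds a logarithmic threshold, every black-box reduction needs $\Omega(m/(n\delta))$ runs, and it needs $n=\Omega(m/\varepsilon)$ if the number of runs is polynomial in $1/\delta$. We also give hypothesis classes, presented by oracles, that have an efficient private learner when the solver is trusted, but no efficient robustly private proper learner with negligible $\delta$.

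## 1 Introduction

A randomized learning algorithm with data space $\mathcal X$, output space $\mathcal H$ and sample size $m$ is a map
$$\mathcal A:\ \mathcal X^m\times[0,1)\to\mathcal H,$$
whose second argument is a uniformly distributed seed. (All maps and sets in this paper are taken to be measurable.) *Differential privacy* requires that the distribution of the output change little when one record is replaced (Dwork et al., 2006). Many private algorithms obtain this guarantee from the exact solution of a subproblem. Objective perturbation minimizes a perturbed loss (Chaudhuri et al., 2011), the exponential mechanism samples from a Gibbs distribution (McSherry and Talwar, 2007), and oracle-efficient learners solve weighted classification problems (Neel et al., 2019).

When the subproblem is hard, it is given to a heuristic, such as an integer programming solver with a time limit. The heuristic may fail, and whether it fails may depend on a single record. Accuracy can be checked after the fact, but privacy generally cannot (Gilbert and McMillan, 2018). Neel et al. (2019) therefore introduced *robust* differential privacy, which must hold however badly the heuristic performs. They showed that every private algorithm can be made robustly private if its solver is *certifiable*, meaning that it either answers correctly or reports failure.

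Their reduction, PRSMA, is expensive in two ways. First, it runs the original algorithm on about $\varepsilon n$ of the $n$ records, with privacy parameter about $1/\sqrt{\varepsilon n}$. If that algorithm needs $m/\varepsilon'$ samples at privacy level $\varepsilon'$, the reduction needs about $m^2/\varepsilon$. Second, it repeats the algorithm about $1/\delta$ times, although $\delta$ is usually meant to be negligible. In their concluding section, Neel et al. ask whether these costs are necessary. This is the question we study: how much data, and how much computation, does it take to protect an arbitrary private algorithm against failures of its solver?

### 1.1 Overview of contributions

We determine both costs up to constant factors, for all computational budgets polynomial in $1/\delta$. Under mild conditions on the parameters, a reduction that uses $n$ samples and $B$ runs of an $m$-sample algorithm exists exactly when
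$$n\gtrsim \frac m\varepsilon\qquad\text{and}\qquad nB\gtrsim\frac m\delta .$$
The sample size $m/\varepsilon$ is what ordinary amplification by subsampling already requires with a perfect solver. We also show that certifiability is essential, and that a polynomial dependence on $1/\delta$ can be unavoidable even for learners that call an optimization oracle directly.

**Organization.** Section 2 defines the problem and describes our reduction. Section 3 states the upper and lower bounds, Section 4 discusses their scope, and Section 5 proves them. The Appendix contains the extension to optimization oracles and the proofs of the lemmas.

## 2 Background and problem setup

### 2.1 Privacy with an unreliable solver

Two data sets of the same size are *neighbors* if they differ in at most one entry.

**Definition 1 (Differential privacy).** A randomized algorithm $\mathcal M$ is $(\varepsilon,\delta)$-private if
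$$\mathbb P\{\mathcal M(\mathcal D)\in E\}\le e^\varepsilon\,\mathbb P\{\mathcal M(\mathcal D')\in E\}+\delta$$
for all neighbors $\mathcal D,\mathcal D'$ and all sets $E$.

Let $\bot\notin\mathcal H$ denote failure. An *implementation* is any map $\widetilde{\mathcal A}:\mathcal X^m\times[0,1)\to\mathcal H\cup\{\bot\}$. It is a *certifiable implementation of $\mathcal A$* if
$$\widetilde{\mathcal A}(T;\xi)\in\{\mathcal A(T;\xi),\bot\}\quad\text{for all }T,\xi .$$
The set of pairs $(T,\xi)$ on which it fails is arbitrary.

This covers the setting of Neel et al. (2019). Suppose that an algorithm is private whenever its solver is exact. Given a certifiable solver, replace its failures by correct answers, and let $\mathcal A$ be the resulting private algorithm. Running the actual solver, and returning $\bot$ at its first failure, gives a certifiable implementation of $\mathcal A$. The solver's own coins are part of $\xi$, and it keeps no state from one run to the next.

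### 2.2 Black-box reductions with a computational budget

**Definition 2 (Black-box reduction).** A reduction $\mathcal W$ is a randomized procedure that receives $\mathcal D\in\mathcal X^n$ and has access to an implementation $\widetilde{\mathcal A}$. In each call, it chooses any $T\in\mathcal X^m$ and any seed $\xi$, based on everything it has seen, and observes $\widetilde{\mathcal A}(T;\xi)$. It finally returns $\mathcal W^{\widetilde{\mathcal A}}(\mathcal D)\in\mathcal H\cup\{\bot\}$. It has *budget* $B$ if the expected number of calls is at most $B$ for every $\mathcal D$ and every $\widetilde{\mathcal A}$.

A reduction may thus subsample, duplicate or fabricate records, reuse seeds, and return values it has never seen. We ask two things of it.

**Definition 3 (Robust privacy and faithfulness).** Fix a class of algorithms.

- $\mathcal W$ is *robustly $(\varepsilon,\delta)$-private* for the class if $\mathcal W^{\widetilde{\mathcal A}}$ is $(\varepsilon,\delta)$-private for every certifiable implementation $\widetilde{\mathcal A}$ of every $\mathcal A$ in the class.
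- $\mathcal W$ is *faithful* for the class if, for every $\mathcal A$ in the class, every distribution $P$ on $\mathcal X$ and every $G\subseteq\mathcal H$,
$$\mathbb P_{T\sim P^m}\{\mathcal A(T;\xi)\in G\}\ge 0.9\quad\Longrightarrow\quad\mathbb P_{\mathcal D\sim P^n}\{\mathcal W^{\mathcal A}(\mathcal D)\in G\}\ge 1/2 .$$

Here $G$ represents the accurate outputs. Faithfulness is a weak requirement, and concerns only implementations that never fail.

**A reduction based on nested subsampling.** Write $\mathcal D=(x_1,\dots,x_n)$ and fix a dummy record $x_0\in\mathcal X$. For $J\subseteq[n]$, a *run on $J$* is the following operation. List the records $(x_j)_{j\in J}$, padding the list to length $m$ with copies of $x_0$ if it is shorter. Draw an ordered sample of $m$ entries from the list, uniformly without replacement. Call $\widetilde{\mathcal A}$ on this sample with a fresh seed.

Our reduction $\mathcal W_{q,\beta,\gamma}$ has parameters $q,\beta\in(0,1)$ and $\gamma\in(0,1]$.

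1. With probability $\beta$, return $\bot$. Otherwise draw a *pool* $U\subseteq[n]$ that contains each index independently with probability $q$.
2. Draw $J\subseteq U$ by keeping each index independently with probability $1/2$. Let $h$ be the answer of a run on $J$. With probability $\gamma$, return $h$, even if $h=\bot$.
3. If nothing was returned, go to Step 2 with the same pool when $h\ne\bot$, and go to Step 1 when $h=\bot$.

## 3 Main results on the cost of robust privacy

Our first result shows that a linear sample size suffices.

**Theorem 1.** *Let $\varepsilon\in(0,1]$ and $\delta,\beta\in(0,1)$, and suppose that*
$$n\ge\frac{32m}{\varepsilon},\qquad B\ge\max\Big\{1,\ \frac{21m}{\beta n\delta}\Big\}.$$
*Set $q=4m/n$ and $\gamma=1/B$. Then $\mathcal W_{q,\beta,\gamma}$ has budget $B$ and the following properties.*

- *(Privacy.) It is robustly $(\varepsilon,\delta)$-private for the class of all $(1,\delta)$-private algorithms.*
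- *(Accuracy.) Fix any $\mathcal D$ and any certifiable implementation of $\mathcal A$. Let $\bar\phi$ be the probability that a single run in Step 2, with a freshly drawn pool, fails. Then the output is within total variation distance*
$$\beta+e^{-m/4}+B\bar\phi$$
*of the output of $\mathcal A$ on $m$ records sampled from $\mathcal D$ without replacement.*

In particular, the reduction is faithful when $\beta=1/4$ and $m\ge8$. Its only computation outside the calls is subsampling. Cutting it off after $\lceil B\log(1/\delta)\rceil$ calls changes its output distribution by at most $\delta$ in total variation. This gives a worst-case bound on the number of calls, with privacy $(\varepsilon,5\delta)$.

The second result applies to all reductions, including those that only need to handle purely private algorithms.

**Theorem 2.** *Let $\mathcal X=\mathcal H=[0,1]$. Let $\varepsilon,\varepsilon_0\in(0,1]$, $0<\delta\le\varepsilon/12$ and $B\ge1$, and assume that*
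$$\varepsilon_0m\ge4\log(2B/\delta).\tag{1}$$
*Suppose that $\mathcal W$ has budget $B$, and is faithful and robustly $(\varepsilon,\delta)$-private for the class of $(\varepsilon_0,0)$-private algorithms. Then the following hold.*

- *(Computational cost.)*
$$B\ge\frac{m}{174\,n\delta}.\tag{2}$$
- *(Statistical cost.)*
$$n\ge\frac m{2\varepsilon}\left(1+\frac{2\log(4B)}{\log(\varepsilon/(4\delta))}\right)^{-1}.\tag{3}$$
- *(Unreported failures.) If $\mathcal W^{\widetilde{\mathcal A}}$ is $(\varepsilon,\delta)$-private for every implementation, certifiable or not, then*
$$n\ge\frac m{8\delta}.\tag{4}$$

Condition (1) excludes only values of $B/\delta$ that are exponential in $\varepsilon_0m$. Each of the three bounds comes from a different kind of failure.

- **Rare failures give (2).** A solver can refuse to produce a $1/B$ fraction of the outputs unless one particular record is present. With $B$ calls, the reduction may never see a refusal. It may nevertheless release one of these outputs, which reveals the record.
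- **Poisoned records give (3).** A solver can fail whenever its input contains one of about $\log(1/\delta)/\varepsilon$ records. A private reduction must still succeed occasionally, so its calls must be small enough to miss all of them. This holds even when $\varepsilon_0\le\varepsilon$, that is, when the original algorithm already meets the privacy target.
- **Hidden messages give (4).** A solver that errs silently can return plausible answers that identify the records it was given. The reduction can then protect a record only by almost never using it to produce the output.

**Matching bounds.** Suppose that (1) holds, that $\delta\le\varepsilon^2/16$, and that $B\le\delta^{-C}$ for a constant $C$. Then (3) implies $n\ge m/((8C+6)\varepsilon)$. Together with (2), this matches both requirements of Theorem 1 at $\beta=1/4$. In particular, at the optimal sample size $n\asymp m/\varepsilon$, the optimal number of runs is $\Theta(\varepsilon/\delta)$.

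**Direct access to the solver?** One might hope to avoid (2) by discarding the original algorithm and designing a new learner around the solver. Theorem 3 in Appendix A shows that this is impossible in general. It gives classes of $2^d+1$ classifiers that can be learned privately and efficiently with an exact solver. Every robustly private proper learner for these classes has running time $\Omega(\min\{1/(n\delta),2^{d/2}\})$.

**Comparison with existing work.** The closest result is PRSMA (Neel et al., 2019), which is to our knowledge the best previous generic reduction. Suppose that a family of algorithms has excess risk $c/(\varepsilon'k)+\sqrt{d/k}$ with $k$ samples at privacy level $\varepsilon'$. Ignoring logarithms, the robust versions have excess risk of order
$$\frac{c+\sqrt d}{\sqrt{\varepsilon n}}\quad\text{with PRSMA},\qquad\qquad\frac c{\varepsilon n}+\sqrt{\frac d{\varepsilon n}}\quad\text{with Theorem 1}.$$
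PRSMA makes the output distributions on disjoint subsamples close to each other, following Cummings et al. (2016). That requirement can itself cost a nearly quadratic factor in the sample size (Bun et al., 2023). Our analysis only compares runs whose inputs differ in one record. It combines amplification by subsampling (Kasiviswanathan et al., 2011) with the geometric stopping rules of Liu and Talwar (2019). Their theorems require each repeated trial to be private. A run of a failing solver need not be private, and the second level of subsampling is what makes up for this.

A related literature privately estimates a black-box real-valued statistic (Nissim et al., 2007; Linder et al., 2025; Steinke and Steinke, 2026; Brown et al., 2026). Our outputs lie in an arbitrary space and need not concentrate, so they cannot be aggregated as in those works. The proof of (3) adapts the group privacy argument of Steinke and Steinke (2026, Theorem 1.2) to a black box that is private except for reported failures. The proof of (2) corrupts a black box on a random set and averages over that set. Luo and Barber (2024) use this technique to bound the power of stability tests, extending Kim and Barber (2023). Here it is combined with an argument that traces the released output back to individual records.

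## 4 Discussion

Protecting an arbitrary private algorithm against reported failures takes, up to a constant, no more data than amplification by subsampling. The real cost is computational. When $\delta$ is negligible, no generic reduction has both polynomial sample size and polynomial running time.

Our lower bounds are unconditional statements about oracle models. They do not exclude faster methods for particular algorithms or for explicit hypothesis classes. Our upper bound protects the output of the reduction, and assumes that its running time is not released.

Two quantitative questions remain. We have not shown that the factor $1/\beta$ in Theorem 1 is needed when the abort probability $\beta$ is small. Also, when $\varepsilon_0$ is small and $B$ is superpolynomial in $1/\delta$, bound (3) permits $n=o(m/\varepsilon)$, and we do not know whether it can be attained.

## 5 Proofs of Theorems 1 and 2

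We begin with the upper bound. We then build one random algorithm that yields all three lower bounds. The lemmas are proved in Appendices B–E.

### 5.1 The upper bound

After each call, the reduction stops with probability $\gamma$. Its budget is therefore $1/\gamma=B$.

We first compute its output distribution. For a pool $U$, let $\nu_U$ be the distribution of the answer $h$ in Step 2, and let $\phi_U=\nu_U(\{\bot\})$. Given $U$, the probability of returning a value in $E\subseteq\mathcal H\cup\{\bot\}$ before the pool is discarded is
$$\sum_{k\ge0}\big((1-\gamma)(1-\phi_U)\big)^k\,\gamma\,\nu_U(E)=a_U\nu_U(E),\qquad a_U:=\frac\gamma{\gamma+(1-\gamma)\phi_U}.$$
The procedure starts afresh at each visit to Step 1. Its output distribution is therefore $\Lambda_{\mathcal D}/Z_{\mathcal D}$, where
$$\Lambda_{\mathcal D}(E)=\beta\,\mathbf 1\{\bot\in E\}+(1-\beta)\,\mathbb E[a_U\nu_U(E)],\qquad Z_{\mathcal D}=\beta+(1-\beta)\,\mathbb E[a_U].$$

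The key fact is that adding a record to a pool can at most halve its failure probability, since half of the runs ignore that record. This leads to the following lemma.

**Lemma 1.** *Consider a certifiable implementation of a $(1,\delta)$-private algorithm. Let $i\notin U$ and $U^+=U\cup\{i\}$. Then $a_{U^+}\le2a_U$, and for every $E\subseteq\mathcal H\cup\{\bot\}$,*
$$a_{U^+}\nu_{U^+}(E)\le(1+e)\big(a_U\nu_U(E)+\gamma\big)+\delta a_U .$$

Let $\mathcal D,\mathcal D'$ differ in entry $i$. Define $\Lambda_0$ and $Z_0$ as above, but with the pool drawn from $[n]\setminus\{i\}$. These quantities are the same for the two data sets. A pool on $[n]$ is obtained from a pool on $[n]\setminus\{i\}$ by adding $i$ with probability $q$, so Lemma 1 gives
$$(1-q)\Lambda_0(E)\le\Lambda_{\mathcal D}(E)\le(1+eq)\Lambda_0(E)+q\big((1+e)\gamma+\delta Z_0\big),$$
$$(1-q)Z_0\le Z_{\mathcal D}\le(1+q)Z_0 .$$
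The same bounds hold for $\mathcal D'$. Since $Z_0\ge\beta$, we obtain
$$\frac{\Lambda_{\mathcal D}(E)}{Z_{\mathcal D}}\le\frac{(1+eq)(1+q)}{(1-q)^2}\cdot\frac{\Lambda_{\mathcal D'}(E)}{Z_{\mathcal D'}}+\frac q{1-q}\left(\frac{(1+e)\gamma}\beta+\delta\right).$$
We have $q\le\varepsilon/8\le1/8$. The logarithm of the first factor is thus at most $(e+1+16/7)q\le\varepsilon$. The additive term is at most
$$\frac{17m}{\beta nB}+\frac\delta7\le\frac{17\delta}{21}+\frac\delta7<\delta .$$
This proves privacy.

For accuracy, let $\bar\nu_U$ be the distribution $\nu_U$ computed with $\mathcal A$ in place of $\widetilde{\mathcal A}$. For $E\subseteq\mathcal H$ we have $\nu_U(E)\ge\bar\nu_U(E)-\phi_U$. We also have $1-a_U\le(B-1)\phi_U$ and $Z_{\mathcal D}\le1$. Hence
$$\Lambda_{\mathcal D}(E)/Z_{\mathcal D}\ \ge\ \mathbb E[\bar\nu_U(E)]-\beta-B\bar\phi .$$
With a fresh pool, $J$ contains each index independently with probability $2m/n$. By the Chernoff bound, $\mathbb P\{|J|<m\}\le e^{-m/4}$. Given $|J|\ge m$, the run uses a uniform sample of $m$ records from $\mathcal D$ without replacement. The target distribution is supported on $\mathcal H$, so these one-sided bounds give the stated total variation bound. ∎

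### 5.2 A hard algorithm

We now work in the setting of Theorem 2. We construct an algorithm that recognizes a secret set of valid records. When it receives enough of them, it returns a uniformly random element of a second secret set. The choice of element carries no information about the data. However, the reduction cannot obtain the same element from two different sets of valid records, so it cannot confirm this.

Let $b=\lfloor8B\rfloor$. Choose integers $N\ge16m^2$ and $L>b$ such that
$$\frac{n^2}N+\frac{b^2}{L-b}\le\frac1{12}.\tag{5}$$
Draw the following objects independently:

- *tokens* $v_1,\dots,v_N$ and *labels* $g_1,\dots,g_L$, all uniform on $[0,1]$;
- for each $K\subseteq[N]$, a uniform shift $\sigma_K\in[0,1)$ and a uniform permutation $\pi_K$ of $[L]$.

Almost surely, the tokens and labels are distinct and nonzero. Let $G=\{g_1,\dots,g_L\}$, and let $K(T)=\{a:v_a\text{ appears in }T\}$. Identify a seed $\xi$ with the pair $(j,u)\in[L]\times[0,1)$ satisfying $L\xi=j-1+u$. Writing $K=K(T)$, define
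$$\mathcal A(T;\xi)=\begin{cases}g_{\pi_K(j)},&(u+\sigma_K)\bmod1<p(|K|),\\0,&\text{otherwise},\end{cases}\qquad p(k)=\frac1{1+e^{-\varepsilon_0(k-3m/4)}}.$$

Fix a realization of the construction. With a uniform seed, the output is a uniform element of $G$ with probability $p(|K|)$, and is $0$ otherwise. Replacing a record changes $|K|$ by at most one. This changes both $p$ and $1-p$ by a factor of at most $e^{\varepsilon_0}$, so $\mathcal A$ is $(\varepsilon_0,0)$-private.

Put $\theta=e^{-\varepsilon_0m/4}$. Condition (1) gives
$$B\theta\le\delta/2\le1/24.\tag{6}$$
A call is *small* if $|K(T)|<m/2$, and *large* otherwise. Small calls have $p(|K|)\le\theta$, while $p(m)\ge24/25$.

Let $P$ be uniform on the tokens. On $m$ samples from $P$, the algorithm returns a label with probability at least $(1-m^2/N)\,p(m)\ge0.9$. Faithfulness therefore applies. A sample of size $n$ has a repeated token with probability at most $n^2/N$, and the law of the construction is invariant under relabeling $[N]$. It follows that
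$$\mathbb P\{\mathcal W^{\mathcal A}(\mathcal D)\in G\}\ge\frac12-\frac{n^2}N,\qquad\text{where }\mathcal D=(v_1,\dots,v_n).\tag{7}$$
From here on, probabilities include the randomness of the construction. Privacy inequalities hold for each realization, and so they also hold after averaging.

We also need an implementation $\mathcal A^\circ$. It is defined like $\mathcal A$, except that $g_{\pi_K(j)}$ is replaced by a separate independent uniform label $g_{K,j}$ for each pair $(K,j)$.

Call a random implementation *oblivious* if each answer is $0$, $\bot$ or a label, and the choice of symbol or label index is determined by $K(T)$, $\xi$ and variables independent of the token and label values. Every implementation used below is oblivious.

**Lemma 2.** *Run $\mathcal W$ with an oblivious implementation. Suppose that each input entry is $0$ or a token, with the indices chosen independently of the token and label values. Almost surely, every token that appears in a call belongs to the input, and $\mathcal W$ returns a label only if that label answered one of its calls.*

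The next lemma traces the output to the records that produced it.

**Lemma 3.** *For $i\in[n]$, let $\mathcal E_i$ be the following event: on input $\mathcal D$, the reduction makes at most $b$ calls and returns a label that answered at least one call, and every call answered by this label contains $v_i$. With either $\mathcal A$ or $\mathcal A^\circ$ as the implementation,*
$$\sum_{i=1}^n\mathbb P(\mathcal E_i)\ge m/8 .$$

### 5.3 Computational cost: rare failures

We state the next lemma for a general oracle, because it is also used for Theorem 3. Let $\mathcal O$ be a function from calls to answers, let $G$ be a finite set of answers, and let $v$ be an item that a call may contain. For $R\subseteq G$, define
$$\mathcal O_{v,R}(Q)=\begin{cases}\bot,&\mathcal O(Q)\in R\text{ and }Q\text{ does not contain }v,\\\mathcal O(Q),&\text{otherwise}.\end{cases}$$

**Lemma 4.** *Let $\mathcal W$ be any randomized oracle procedure and $b\ge1$ an integer. Let $\mathcal E$ be the event that $\mathcal W^{\mathcal O}(\mathcal D)$ makes at most $b$ calls and returns some $g\in G$ that answered at least one call, and that every call answered by $g$ contains $v$. If $R$ contains each element of $G$ independently with probability $1/b$, then*
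$$\mathbb P\{\mathcal W^{\mathcal O_{v,R}}(\mathcal D)\in R\}\ge\frac{\mathbb P(\mathcal E)}{eb}.$$

By Lemma 3, we can fix $i$ with $\mathbb P(\mathcal E_i)\ge m/(8n)$ under $\mathcal A$. Let $\mathcal D^{(i)}$ be $\mathcal D$ with $v_i$ replaced by $0$. Draw $R$ as in Lemma 4, and consider the certifiable implementation $\mathcal A_{v_i,R}$.

On input $\mathcal D^{(i)}$, Lemma 2 shows that almost surely no call contains $v_i$. No answer then lies in $R$, and by the same lemma neither does the output. Privacy and Lemma 4, applied to each realization of the construction, now give
$$\delta\ \ge\ \mathbb P\{\mathcal W^{\mathcal A_{v_i,R}}(\mathcal D)\in R\}\ \ge\ \frac m{8n\cdot eb}\ \ge\ \frac m{64e\,nB}.$$
Since $64e<174$, this proves (2).

### 5.4 Statistical cost: poisoned records

Let $\lambda=\log(\varepsilon/(4\delta))$, so that $\lambda>1$, and let $t=\min\{n,\lfloor\lambda/\varepsilon\rfloor\}$. Call $v_{n+1},\dots,v_{n+t}$ the *poisoned* tokens. Let $\mathcal A^\dagger$ fail on every large call that contains a poisoned token, and agree with $\mathcal A$ otherwise. By Lemma 2, the run of $\mathcal W^{\mathcal A}(\mathcal D)$ almost surely uses no poisoned token. Thus (7) also holds for $\mathcal A^\dagger$.

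Choose a uniform subset $I\subseteq[n]$ of size $t$. Form $\mathcal D^\dagger$ from $\mathcal D$ by placing the poisoned tokens at the positions in $I$. Applying privacy $t$ times, and using $\sum_{k<t}e^{k\varepsilon}\le e^{t\varepsilon}/\varepsilon$, gives
$$\mathbb P\{\mathcal W^{\mathcal A^\dagger}(\mathcal D^\dagger)\in G\}\ge e^{-\varepsilon t}\Big(\frac12-\frac{n^2}N\Big)-\frac\delta\varepsilon.\tag{8}$$

To bound this probability from above, run $\mathcal W$ on $\mathcal D^\dagger$ with the implementation that answers $\bot$ to all large calls and $0$ to all small calls. This run is determined by the coins of $\mathcal W$, the vector $\mathcal D^\dagger$ and the unordered set of tokens. These are jointly independent of $I$ and the shifts.

By Lemma 2, each large call in this run contains at least $m/2$ distinct entries of $\mathcal D^\dagger$. It avoids the poisoned positions with conditional probability at most $(1-t/n)^{m/2}$. Each small call would receive a label from $\mathcal A^\dagger$ with conditional probability at most $\theta$. If neither event occurs for any call, the run with $\mathcal A^\dagger$ is the same run. It sees no label, so almost surely it returns none. The probability in (8) is therefore at most $B\max\{(1-t/n)^{m/2},\theta\}$.

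Now let $N\to\infty$. Since $\delta/\varepsilon=e^{-\lambda}/4\le e^{-\varepsilon t}/4$, we find that
$$\tfrac14e^{-\varepsilon t}\le B\max\{(1-t/n)^{m/2},\ \theta\}.$$
By (6), $B\theta<\delta/\varepsilon\le e^{-\varepsilon t}/4$, so the maximum is attained by its first term. In particular $t<n$, and hence $t=\lfloor\lambda/\varepsilon\rfloor\ge\lambda/(2\varepsilon)$. Taking logarithms gives $mt/(2n)\le\varepsilon t+\log(4B)$. Therefore
$$\frac mn\le2\varepsilon\Big(1+\frac{2\log(4B)}\lambda\Big),$$
which is (3).

### 5.5 Unreported failures: hidden messages

Use the implementation $\mathcal A^\circ$, and let $R_i=\{g_{K,j}:i\in K,\ j\in[L]\}$. By Lemma 2, the output on $\mathcal D^{(i)}$ almost surely lies outside $R_i$. On the event $\mathcal E_i$, the output on $\mathcal D$ lies in $R_i$. Privacy with this implementation thus forces $\mathbb P(\mathcal E_i)\le\delta$ for every $i$. Summing over $i$ and applying Lemma 3 gives $n\delta\ge m/8$, which is (4). ∎

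## Appendix A. Extension to learners with an optimization oracle

We now allow the learner to use the solver in any way. Following Hazan and Koren (2016), we present the hypothesis class through an evaluation oracle and an optimization oracle.

Let $L=2^d$ and $\Sigma=\{0,1\}^{4d}$, and let the feature space be $\mathcal Z=\Sigma\times\{0,1,\dots,L\}$.

**Definition 4 (Learning with a solver).** A *named class* assigns a classifier $h_g:\mathcal Z\to\{0,1\}$ to each name $g\in\Sigma$. Different names may denote the same classifier. A learner receives $n$ examples in $\mathcal Z\times\{0,1\}$ and returns a name or $\bot$. It has access to two oracles.

- The *evaluation oracle* returns $h_g(z)$ on input $(g,z)$, and never fails.
- The *solver* receives a finite list of examples with rational weights. An exact solver returns the name of a classifier of least weighted error. A certifiable solver returns such a name or $\bot$.

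We count at least one step for reading each input example, making each call, listing each example in a call, and writing each string. In particular, the running time $\tau$ is an integer with $\tau\ge n$.

**Theorem 3.** *For every $d$, there is a family $\mathfrak F_d$ of named classes, each with $2^d+1$ classifiers, such that the following hold for all $\varepsilon\in(0,1]$ and $\delta\in(0,1)$.*

- *(Trusted solver.) There is a learner that is $(\varepsilon,\delta)$-private for every class in $\mathfrak F_d$ and every exact solver. It uses $\mathrm{poly}(n,d)$ calls and arithmetic operations in expectation. On every data set, with probability at least $0.9$, its empirical error exceeds the minimum by $O\big((d+\log(1/\delta))/(\varepsilon n)\big)$.*
- *(Certifiable solver.) Let a learner with worst-case running time $\tau\le2^{d/2}/4$ be $(\varepsilon,\delta)$-private for every class in $\mathfrak F_d$ and every certifiable solver. Suppose that, for every such class, every exact solver and every realizable distribution, it returns a classifier of error at most $1/2$ with probability at least $1/2$. Then*
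$$\tau\ge\frac1{8e\,n\delta}.$$

**Comparison with existing work.** Neel et al. (2019) also ask whether every privately solvable learning problem has an oracle-efficient private solution. They prove a barrier for perturbed empirical risk minimizers. For $\delta=d^{-\omega(1)}$, Theorem 3 rules out all polynomial-time robustly private proper learners for $\mathfrak F_d$. Taking $\delta=2^{-d}$, for example, it separates robust from non-robust oracle-efficient privacy. It does not address their question for explicit classes or for non-robust privacy.

## Appendix B. Proof of Lemma 1

Let $\nu'$ be the distribution of the answer for the pool $U^+$, conditional on $i\in J$. Then
$$\nu_{U^+}=\tfrac12\nu_U+\tfrac12\nu'.$$
It follows that $\phi_{U^+}\ge\phi_U/2$, and hence that $a_{U^+}\le2a_U$. Moreover, since $\gamma+(1-\gamma)\phi\ge\phi$ for $\phi\in[0,1]$, every pool $V$ satisfies
$$a_V\phi_V\le\gamma.\tag{9}$$

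For $J\subseteq U$, the samples used by runs on $J$ and on $J\cup\{i\}$ can be coupled so that they are neighbors. If $|J|<m$, let $x_i$ take the place of one dummy record. If $|J|\ge m$, draw the sample of indices from $J\cup\{i\}$, and replace $i$, if it was drawn, by a uniformly chosen undrawn index of $J$. By symmetry, the result is a uniform ordered sample from $J$.

Let $\bar\nu_U$ and $\bar\nu'$ be the distributions obtained with $\mathcal A$ in place of $\widetilde{\mathcal A}$. For $E\subseteq\mathcal H$,
$$\nu'(E)\le\bar\nu'(E)\le e\,\bar\nu_U(E)+\delta\le e\big(\nu_U(E)+\phi_U\big)+\delta .$$
The outer inequalities use certifiability. The middle one uses the coupling and the privacy of $\mathcal A$. Combining this with (9) gives
$$a_{U^+}\nu_{U^+}(E)\le a_U\big(\nu_U(E)+\nu'(E)\big)\le(1+e)\,a_U\nu_U(E)+e\gamma+\delta a_U .$$
Adding $\bot$ to $E$ increases the left side by $a_{U^+}\phi_{U^+}\le\gamma$, which proves the lemma. ∎

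## Appendix C. Proof of Lemma 2

Fix a token $v_a$ outside the input, and condition on all other random variables. Modify the implementation so that it ignores $v_a$ when computing $K(T)$. The modified run does not depend on $v_a$, and its calls contain countably many real numbers. Almost surely none of them equals $v_a$. In that case the original run coincides with the modified one, and never uses $v_a$.

Next fix a label $g$, and condition on all other random variables. Modify the implementation to answer $\bot$ whenever it would select this label. The output of the modified run does not depend on $g$, so almost surely it differs from $g$. The two runs coincide unless $g$ answers a call in the original run.

There are finitely many tokens and labels, so a union bound completes the proof. ∎

## Appendix D. Proof of Lemma 3

Consider the run of $\mathcal W^{\mathcal A}(\mathcal D)$. We exclude three events.

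*Too many calls.* By Markov's inequality, more than $b$ calls are made with probability at most $1/8$.

*A small call receives a label.* Consider the modified run in which all small calls are answered by $0$. It is independent of the shifts $\sigma_K$ with $|K|<m/2$. Each of its small calls would therefore receive a label from $\mathcal A$ with conditional probability at most $\theta$. If none would, the two runs coincide. By (6), this event has probability at most $B\theta\le1/24$.

*A collision.* A collision occurs if two of the first $b$ calls have different pairs $(K,j)$ and receive the same label. Condition on the tokens, the shifts and the coins of $\mathcal W$. Reveal permutation values and labels only when they are needed. When a new pair $(K,j)$ needs a label, $\pi_K(j)$ is conditionally uniform on at least $L-b$ values, of which at most $b$ have been used. A collision thus has probability at most $b^2/(L-b)$. When the value is unused, the label is a fresh uniform variable, exactly as under $\mathcal A^\circ$. We can therefore couple the runs with $\mathcal A$ and $\mathcal A^\circ$ so that their first $b$ calls and answers agree unless there is a collision.

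By (5) and (7), the reduction returns a label and avoids all three events with probability at least
$$\frac12-\frac18-\frac1{24}-\frac1{12}=\frac14 .$$
Suppose that this happens. By Lemma 2, the returned label answered some call. There is no collision, so all calls that it answered have the same set $K$. This set has at least $m/2$ elements, and $K\subseteq[n]$ by Lemma 2. Thus $\mathcal E_i$ holds for at least $m/2$ indices $i$, in both of the coupled runs. Taking expectations proves the lemma. ∎

## Appendix E. Proof of Lemma 4

Fix coins of $\mathcal W$ for which $\mathcal E$ holds, and let $g$ be the output. The run sees at most $b-1$ other elements of $G$. The set $R$ contains $g$ and none of these other elements with probability at least
$$\frac1b\Big(1-\frac1b\Big)^{b-1}\ge\frac1{eb}.$$
For such an $R$, every call of the run whose answer lies in $R$ contains $v$. The oracles $\mathcal O$ and $\mathcal O_{v,R}$ therefore agree on the entire run, and the output is again $g\in R$. Averaging over the coins proves the lemma. ∎

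## Appendix F. Proof of Theorem 3

A class in $\mathfrak F_d$ is specified by permutations $\pi_1,\dots,\pi_L$ of $[L]$ and by $2L$ distinct nonzero strings, namely tokens $v_1,\dots,v_L$ and names $g_1,\dots,g_L$. For $a,l,s\in[L]$, set
$$h_{g_l}(v_a,0)=1,\qquad h_{g_l}(v_a,s)=\mathbf 1\{\pi_a(s)=l\},$$
and let $h_{g_l}$ vanish elsewhere. All other names denote the zero classifier. We call a feature $(v_a,s)$ with $s\ge1$ a *key*, and call $\pi_a(s)$ its *index*.

### F.1 Trusted solver

Give the zero classifier prior weight $1$, and each other classifier prior weight $\delta/(4L)$. Let $M(h)$ be the number of mistakes of $h$ on the data. Consider the mechanism that selects $h$ with probability proportional to its prior weight times $e^{-\varepsilon M(h)/2}$, and reports the zero classifier by the all-zero name.

This is an exponential mechanism (McSherry and Talwar, 2007). It is $(\varepsilon,0)$-private, because replacing an example changes each weight by a factor of at most $e^{\varepsilon/2}$. It makes at least $r$ more mistakes than the best classifier with probability at most $(8L/\delta)e^{-\varepsilon r/2}$. It remains to implement it.

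Call the solver on one positive example with feature $(x,s)$, where $s\ge1$. If $x=v_a$, the answer must be $g_{\pi_a(s)}$, which evaluates to $1$ at $(x,s)$. If $x$ is not a token, every answer evaluates to $0$ there. With $O(n)$ calls, the learner can thus identify the tokens in its data, and find the $k\le n$ distinct names indexed by the keys in its data. It counts the mistakes of these $k$ classifiers by evaluation. The other $L-k$ nonzero classifiers all predict $1$ on exactly those data features of the form $(v_a,0)$. Hence all selection probabilities can be computed.

If the data contain a token $v_a$, the learner can sample the mechanism exactly. To draw uniformly from the remaining $L-k>0$ classifiers, it queries $(v_a,s)$ for uniform $s\in[L]$ until the answer is not one of the $k$ known names. The expected number of attempts is $L/(L-k)\le n+1$.

If the data contain no token, the learner returns the zero classifier. All classifiers then have the same empirical error, and the mechanism returns zero with probability at least $1-\delta/4$.

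On every data set, the learner is therefore within total variation distance $\delta/4$ of the mechanism. Since $(1+e^\varepsilon)\delta/4\le\delta$, it is $(\varepsilon,\delta)$-private. The error bound holds in both cases.

### F.2 Certifiable solver

Draw the $2L$ strings uniformly without replacement, and draw the permutations independently and uniformly. For a solver call $Q$, let $J(Q)$ be the set of indices of its keys. The classifiers $h_{g_l}$ with $l\notin J(Q)$ all agree on $Q$. We can therefore define an exact solver $\mathcal O$ by three rules.

1. If the zero classifier is optimal, return the all-zero name.
2. Otherwise, if the classifier indexed by some key in $Q$ is optimal, return its name, using the first such key.
3. Otherwise, return $g_l$ for a uniform $l\in[L]\setminus J(Q)$. The randomness for this choice is drawn in advance, independently for each $Q$.

Every call answered by rule 2 or 3 contains a token, since otherwise all classifiers would tie.

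Consider the uniform distribution on the positive examples $((v_a,0),1)$. It is realizable, and only the names in $G=\{g_1,\dots,g_L\}$ have error at most $1/2$. Let $\mathcal D$ consist of these examples for $a=1,\dots,n$. As in (7), the learner returns an element of $G$ on $\mathcal D$ with probability at least $1/2-n^2/L\ge7/16$. Let $\mathcal D^{(i)}$ be $\mathcal D$ with $v_i$ replaced by the all-zero string.

*Guesses.* Say that the learner *guesses* if it uses a token outside its input, or if it evaluates or returns a name in $G$ before the solver has supplied it. We repeat the argument of Lemma 2. Fix one of the $2L$ strings that is not in the input, and condition on everything else. Let the oracles treat this string as unused and, if it is a name, stop when the solver would return it. The modified run is independent of the string, and writes at most $\tau$ strings in $\tau$ steps. The fixed string is conditionally uniform on at least $2^{4d-1}$ values. A union bound shows that the probability of a guess is at most
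$$\eta=\frac{2L\tau}{2^{4d-1}}=4\tau\,2^{-3d}.$$
This bound holds both for $\mathcal O$ on $\mathcal D$ and for $\mathcal O_{v_i,R}$ on $\mathcal D^{(i)}$, with $R$ drawn as in Lemma 4. The assumption $1\le n\le\tau\le2^{d/2}/4$ implies $d\ge4$, and hence
$$\eta\le\frac1{16},\qquad e\eta\le\frac1{8e\,n\tau}.\tag{10}$$

*Collisions.* In the run with $\mathcal O$ on $\mathcal D$, a *source* is either a key that appears in a call to either oracle, or a solver call answered by rule 3. The index of a source of the second kind is the value $l$ chosen by that rule. There are at most $\tau$ distinct sources.

Condition on the strings and the learner's coins, and reveal the index of each source when it first appears, taking the keys of a call before the call itself. All answers so far are determined by the revealed indices. Each new index is conditionally uniform on at least $L-\tau$ values. Two distinct sources therefore share an index with probability at most $\tau^2/(L-\tau)\le1/8$.

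*Tracing the output.* With probability at least $7/16-1/16-1/8=1/4$, the learner returns some $g_l$ with no guess and no collision. Then the solver supplied $g_l$, and $l$ is the index of exactly one source. If this source is a key, every solver call answered by $g_l$ contains that key. If it is a call $Q$, every solver call answered by $g_l$ equals $Q$. In either case, these calls share a token. Since there was no guess, this token belongs to the input.

It follows that, for some $i\in[n]$, the event of Lemma 4 with $v=v_i$ and $b=\tau$ has probability at least $1/(4n)$. Here the evaluation oracle is regarded as part of the procedure. The solver $\mathcal O_{v_i,R}$ is certifiable. With this solver, the output on $\mathcal D^{(i)}$ can lie in $R$ only if the learner guesses. Lemma 4 and privacy give
$$\frac1{4e\,n\tau}\le e^\varepsilon\eta+\delta .$$
By (10), $\delta\ge1/(8e\,n\tau)$, as claimed. ∎
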